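# How far can thresholding rules be combined? The exact limitation imposed by the large-deviation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet thresholding rules can be combined by taking the maximum of their scores, and this operation preserves the large-deviation property on which their maxiset theory is built. We determine which classes of functions can be estimated at the usual rate by some rule with this property. The answer is a necessary and sufficient condition, which for convex classes involves only metric entropy and a stable form of nonlinear approximation. Over solid classes, the worst-case cost of the property is a factor of exact order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ on the noise variance $\epsilon^2$. It becomes $\ln(1/\epsilon)$ for convex scores. We also show that every function gained over BlockShrink, by any such rule, is lost almost surely when neighbouring coefficients are shuffled. No combination removes the logarithmic factor in the risk of BlockShrink over Besov balls with $p<2$.

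**Keywords:** curve estimation; wavelet methods; maximal spaces; thresholding rules; stable approximation

*AMS Subject Classifications*: 62G05, 62G20, 41A46, 42C40

## 1. Introduction

The maxiset of a procedure is the set of functions that it estimates at a prescribed rate (Cohen, DeVore, Kerkyacharian, and Picard 2001). Two thresholding rules often have maxisets that are not nested. Autin, Freyermuth, and von Sachs (2012), referred to below as AFS, propose to combine such rules: each rule gives a score to each coefficient, and the larger score is compared with the threshold. Their theory rests on the *large-deviation property* (LD-property), which says that the noise is very unlikely to move a score by more than a multiple of the universal threshold. They prove that this property passes to the combination, so the operation can be repeated at will.

In this paper, we ask where the repetition can lead. *Which classes of functions lie in the maxiset of some rule with the LD-property?* The property looks like a mild technical assumption, since a score may depend on all the data and may be tailored to the class. The limitation found by AFS (Theorem 5.4) only excludes individual functions with too many large coefficients. We show that there is a different obstruction, which concerns classes, and we describe it exactly.

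- A class can be handled if and only if its important coefficients can be selected in such a way that, for each function, only few coefficients have more than a polynomially small chance of being selected (Theorem 4.2). For convex classes there is an equivalent condition that does not involve the noise (Theorem 4.4).
- Any estimator on a solid class can be replaced by a rule with the LD-property, at the cost of multiplying the noise variance by $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. This factor is sharp. For convex scores, which include all combinations of block norms, the sharp factor is $\ln(1/\epsilon)$, as for Hard thresholding (Theorem 5.2).
- The maxiset of BlockShrink is the largest set that is invariant under local shuffles of the coefficients and lies in the maxiset of a rule with the LD-property (Theorem 6.2).

The closest optimality results identify the best member of a given family of vertical-block or horizontal-block rules (Autin, Freyermuth, and von Sachs 2011, 2014). Cai (2008) proves lower bounds for adaptive estimators that pool few coefficients. Our lower bounds allow arbitrary pooling and do not require adaptation. Chakraborty, Luo, and Barber (2026) study minimax rates under another kind of stability constraint, which bears on the estimate and not on the set of retained coefficients.

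Sections 2 and 3 set up the model and the maxiset approach. Section 4 gives the characterisation, Section 5 the cost of the LD-property, and Section 6 the results on BlockShrink. All proofs are in the appendix.

## 2. Background of study

We identify a function of $L_2([0,1])$ with the sequence $\theta=(\theta_v)_{v\in I}$ of its coefficients in a periodised orthonormal wavelet basis, where $I=\{(j,k):j\ge0,\ 0\le k<2^j\}$. The scaling coefficient only adds $\epsilon^2$ to each risk and is left out. We observe
$$\hat\theta_v=\theta_v+\epsilon\xi_v,\qquad v\in I,$$
with $\xi_v$ i.i.d. $\mathcal N(0,1)$ and $0<\epsilon<1/e$. The $\ell_2$-norm is written $\|\cdot\|$, and $\theta_K$ is the sequence equal to $\theta$ on $K\subset I$ and to zero elsewhere. Throughout, $s>0$ is fixed and
$$\beta=\frac{4s}{1+2s}\in(0,2),\qquad L_\epsilon=\ln(1/\epsilon),\qquad t_\epsilon=\epsilon\sqrt{L_\epsilon},\qquad I_\lambda=\{(j,k)\in I:2^j<\lambda^{-2}\}.$$
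Thus $\lambda^{-2}-1\le|I_\lambda|<2\lambda^{-2}$. The minimax quadratic risk over a class $\mathcal F\subset\ell_2$ is denoted by $\mathcal R_\epsilon(\mathcal F)$.

## 3. Maxiset approach

The following notions are those of AFS, who build on Autin (2008).

**Definition 3.1.** A *thresholding rule* $\mu$ is a family of measurable scores $\mu_v(m,t_\epsilon,\cdot):\mathbb R^I\to[0,\infty)$, nonincreasing in $m>0$. Its estimator keeps $\hat\theta_v$ when $v\in I_{mt_\epsilon}$ and $\mu_v(m,t_\epsilon,\hat\theta)>mt_\epsilon$, and sets the other coefficients to zero. We write $R_\mu(m,\epsilon,\theta)$ for its quadratic risk.

The rule is an *LD-rule* if for each $\nu>0$ there is $m_\nu\ge1$ such that
$$\mathbb P\big(|\mu_v(m,t_\epsilon,\hat\theta)-\mu_v(m,t_\epsilon,\theta)|>m_\nu t_\epsilon\big)\le\epsilon^\nu/2$$
for all $m\ge m_\nu$, $v\in I$, $\theta\in\mathbb R^I$ and $\epsilon$. It is *cautious* if $\mu_v(m,t_\epsilon,\theta)\ge|\theta_v|$ always holds.

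The Hard rule has score $|\theta_v|$. The Hard Tree rule takes the largest $|\theta_u|$ over $v$ and its descendants in $I_{mt_\epsilon}$. For BlockShrink, each level is cut into consecutive *blocks* of length $\lceil L_\epsilon\rceil$, the last one possibly shorter, and the score is the norm $\|\theta_B\|$ of the block $B$ containing $v$. These are LD-rules, and so is the maximum of any two LD-rules (AFS, Proposition 5.1). The Block Tree rule is the maximum of Hard Tree and BlockShrink.

**Definition 3.2.** A rule $\mu$ *reaches* a class $\mathcal F$ if there are $m_0$ and $C$ such that
$$R_\mu(m,\epsilon,\theta)\le C(mt_\epsilon)^\beta\qquad\text{for all }m\ge m_0,\ 0<\epsilon<1/e,\ \theta\in\mathcal F.$$
Its *maxiset* $\mathrm{MS}(\mu)$ is the set of $\theta$ such that $\mu$ reaches $\{\theta\}$.

So the classes reached are the subsets of balls of the maxisets of AFS, with $m_0$ left free. The uniformity in $m$, which AFS build into their definition, is essential here. For a single value $m_0$, any data-dependent set $\hat K\subset I_{m_0t_\epsilon}$ is produced by the score $(m_0+\mathbf 1\{v\in\hat K\})t_\epsilon$, which has the LD-property.

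A class is *regular* if $\|\theta_{I\setminus I_\lambda}\|^2\le C\lambda^\beta$ for all $\lambda>0$ and all its members, that is, if it is bounded in $\mathcal B^{s/(1+2s)}_{2,\infty}$. Because of the truncation to $I_{mt_\epsilon}$, only regular classes can be reached.

## 4. Classes reached by LD-rules

### 4.1. A necessary and sufficient condition

A *selector* is a family of sets $\hat K_\epsilon\subset I$ depending measurably on the data.

**Definition 4.1.** Let $\gamma>0$. A selector is *$\gamma$-confined on $\mathcal F$* if, for all small $\epsilon$ and all $\theta\in\mathcal F$,
$$\mathbb E\|\theta_{I\setminus\hat K_\epsilon}\|^2+\epsilon^2\,\#\{v:\mathbb P(v\in\hat K_\epsilon)>\epsilon^\gamma\}\le Ct_\epsilon^\beta.\tag{1}$$

The usual balance between bias and variance would have $\epsilon^2\,\mathbb E|\hat K_\epsilon|$ as its second term. In (1), a coefficient is charged in full as soon as its chance of being selected exceeds $\epsilon^\gamma$.

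**Theorem 4.2.** *For a regular class $\mathcal F$, the following are equivalent.*

(a) *Some LD-rule reaches $\mathcal F$.*

(b) *For every $\gamma>0$, there is a $\gamma$-confined selector on $\mathcal F$.*

(c) *For some $\gamma>0$, there is a $\gamma$-confined selector on $\mathcal F$.*

(d) *$\mathcal F$ is reached by a cautious LD-rule whose scores are Lipschitz for $\|\cdot\|$ and depend neither on $m$ nor on $\epsilon$.*

The main implication is (c)$\Rightarrow$(d). The rule we construct is the maximum of the Hard score and of countably many smoothed copies of the selector.

*Remark 1.* AFS use a further sparsity property to compute maxisets. Like their limitation theorem, our results do not assume it, and we do not claim it for the rules we construct. These rules are not meant as practical algorithms.

### 4.2. Convex classes

**Definition 4.3.** A class $\mathcal F$ has *stable approximations* if, for each small $\epsilon$, one can assign a set $K(\theta)\subset I$ to every $\theta\in\mathcal F$ so that
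$$\|\theta_{I\setminus K(\theta)}\|^2+\epsilon^2\,\Big|\bigcup_{\theta'\in\mathcal F,\ \|\theta'-\theta\|\le t_\epsilon}K(\theta')\Big|\le Ct_\epsilon^\beta,\tag{2}$$
with $C$ independent of $\epsilon$ and $\theta$.

This is $n$-term approximation in which each function also pays for the terms used by its neighbours. Let $N(\rho)$ be the least number of balls of radius $\rho$, centred in $\mathcal F$, that cover $\mathcal F$.

**Theorem 4.4.** *A closed, convex and regular class is reached by an LD-rule if and only if it has stable approximations and $\ln N(\rho)=O(\rho^{-1/s}\ln(1/\rho))$ as $\rho\to0$.*

*Remark 2.* Applied to a single function, the theorem shows that the union of the maxisets of all LD-rules consists of the regular $\theta$ with $\sum_v\min(\theta_v^2,\epsilon^2)=O(t_\epsilon^\beta)$. This is strictly smaller than the outer bound $\mathcal G_{\star,m'}$ of AFS. The sequence $\theta_{jk}^2=j^a2^{-j(1+2s)}$ lies in the former set exactly when $a\le2s$, and in the latter exactly when $a\le2s+1$.

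## 5. The cost of the LD-property

We now compare LD-rules with arbitrary estimators. A class is *solid* if, along with $\theta$, it contains every $\theta'$ with $|\theta'_v|\le|\theta_v|$ for all $v$.

**Definition 5.1.** For a nonincreasing function $w:(0,1/e)\to[1,\infty)$, let $\mathfrak C(w)$ be the collection of solid regular classes such that
$$\mathcal R_\epsilon(\mathcal F)=O\big((\epsilon^2w(\epsilon))^{\beta/2}\big).$$
A rule is *convex* if all the sets $\{\theta:\mu_v(m,t_\epsilon,\theta)\le x\}$ are convex.

The four rules of Section 3 are convex, and convexity is preserved by combination. If the LD-property cost nothing, every class of $\mathfrak C(w)$ with $w(\epsilon)=L_\epsilon$ would be reached.

**Theorem 5.2.**

(a) *Every class in $\mathfrak C(w)$ is reached by some LD-rule if and only if $w(\epsilon)=O(\ln\ln(1/\epsilon))$ as $\epsilon\to0$.*

(b) *Every class in $\mathfrak C(w)$ is reached by some convex LD-rule if and only if $w$ is bounded. In that case the Hard rule reaches them all.*

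Combining block norms therefore never improves on the general guarantee of Hard thresholding, whatever blocks are chosen. Nonconvex scores improve on it by exactly an iterated logarithm.

*Remark 3.* The selector behind (a) is a majority vote. One adds artificial noise of variance $\epsilon^2L_\epsilon/\ln L_\epsilon$, runs a near-minimax estimator, and keeps the coefficients that it finds large at least half of the time. Voting over perturbed data is the idea of stability selection (Meinshausen and Bühlmann 2010) and of randomised smoothing (Cohen, Rosenfeld, and Kolter 2019).

## 6. Example: what can be gained over BlockShrink

### 6.1. Maxiset optimality of BlockShrink

Cut each level $j$ into consecutive *cells* $Q$, whose common length is the largest power of two not exceeding $j+1$. A *shuffle* is a permutation $\pi$ of $I$ that preserves every cell, so it moves a coefficient of level $j$ by at most $j$ of the $2^j$ positions. We write $\pi\theta$ for the permuted sequence. A *random shuffle* is uniform within each cell, independently over the cells.

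**Definition 6.1.** The space $\mathcal W_s$ consists of the regular $\theta$ such that
$$\sup_{\lambda>0}\lambda^{-\beta}\sum_Q\min(\|\theta_Q\|^2,\lambda^2)<\infty.$$

**Theorem 6.2.**

(a) *The maxiset of BlockShrink is $\mathcal W_s$. In particular, it is invariant under shuffles.*

(b) *Let $\mu$ be any LD-rule and let $\theta\in\ell_2\setminus\mathcal W_s$. For a random shuffle $\pi$, almost surely $\pi\theta\notin\mathrm{MS}(\mu)$.*

A combination may well gain functions over BlockShrink. By (b), these functions form a null set in every orbit of the shuffles. The gain thus depends on the exact positions of coefficients within windows of logarithmic length, as for the chains of ancestors used by Hard Tree.

### 6.2. Besov balls

Let $0<p<2$, $0<q\le\infty$ and $s'=s+1/2-1/p$. Let $\mathcal B$ be the set of $\theta$ for which the sequence $(2^{js'}\|\theta_{j\cdot}\|_p)_j$ has $\ell_q$-norm at most one. We assume $s'>s/(1+2s)$, which makes the truncation harmless. The minimax risk over $\mathcal B$ is of order $\epsilon^\beta$ (Donoho and Johnstone 1998). Put
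$$r_\epsilon=\epsilon^\beta L_\epsilon^{(2/p-1)/(1+2s)}.$$

**Proposition 6.3.** *There are $c,\epsilon_0>0$, depending only on $s$ and $p$, such that for every LD-rule $\mu$, every $m\ge2m_4$ and every $\epsilon<\epsilon_0$,*
$$\sup_{\theta\in\mathcal B}\big[R_\mu(m,\epsilon,\theta)+R_\mu(5m,\epsilon,\theta)\big]\ge c\,r_\epsilon.$$
*For each $m\ge2m_4$, the maximal risk of BlockShrink over $\mathcal B$ is $O(r_\epsilon)$.*

The rate $r_\epsilon$ is the upper bound that Cai (1999) proved for his blockwise James–Stein estimator when $1\le p<2$. The new part is the lower bound. It shows that Cai's logarithmic factor is forced by the LD-property, even for a rule that knows $s$, $p$ and $q$.

## A. Appendix

The positive constants $c,C$ may change from line to line. They never depend on $\epsilon$ or on the member of the class under study. We write $t=t_\epsilon$, $L=L_\epsilon$ and $H_ug(x)=\mathbb E\,g(x+\sqrt u\,\xi)$.

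A function $g$ on $\mathbb R^I$ is *$\Lambda$-Lipschitz* if $|g(x+h)-g(x)|\le\Lambda\|h\|$ for all $x$ and all $h\in\ell_2$. We use three known results.

**(G)** If $g$ is bounded, measurable and $\Lambda$-Lipschitz, then $\mathbb P(g(\hat\theta)-\mathbb Eg(\hat\theta)\ge z)\le\exp(-z^2/(2\Lambda^2\epsilon^2))$ for $z>0$. This is Gaussian concentration, which extends from finite dimension by martingale convergence.

**(H)** If $\mathcal F$ is solid and $\theta\in\mathcal F$, then $\sum_v\min(\theta_v^2,\sigma^2)\le\frac52\mathcal R_\sigma(\mathcal F)$ (Donoho, Liu, and MacGibbon 1990).

**(M)** Take countably many finite-dimensional subspaces $E$, with weights $x_E>0$ such that $\sum e^{-x_E}\le1$. At noise level $\sigma$, some estimator has risk at most $C\inf_E\{\mathrm{dist}(\theta,E)^2+\sigma^2(\dim E+x_E+1)\}$ at every $\theta$, with $C$ universal (Massart 2007, Theorem 4.2).

### A.1. Technical lemmas and their proofs

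Given an LD-rule, $m\ge2m_4$ and $\lambda=mt$, define the deterministic sets
$$K^-(\theta)=\{v\in I_{5\lambda}:\mu_v(5m,t,\theta)>5\lambda/2\},\qquad K^+(\theta)=\{v\in I_\lambda:\mu_v(m,t,\theta)>3\lambda/2\}.$$

**Lemma A.1.** *Let $\theta,\theta'\in\ell_2$ and write $\mu_v=\mu_v(m,t,\theta)$.*

(a) $R_\mu(m,\epsilon,\theta)\le\|\theta_{I\setminus I_\lambda}\|^2+\sum_{v\in I_\lambda}\big[\theta_v^2\mathbf 1\{\mu_v\le\frac{3\lambda}2\}+\epsilon^2\mathbf 1\{\mu_v>\frac\lambda2\}\big]+\epsilon^2(3+\|\theta\|^2)$.

(b) $\|\theta_{I\setminus K^-(\theta)}\|^2\le2R_\mu(5m,\epsilon,\theta)$ *and* $\epsilon^2|K^+(\theta)|\le2R_\mu(m,\epsilon,\theta)$.

(c) *If $\|\theta-\theta'\|\le2t$, then $K^-(\theta')\subset K^+(\theta)$.*

*Proof.* Let $D_v$ be the event that the noise moves the score of $v$ by more than $m_4t$, and note that $m_4t\le\lambda/2$. We have $\mathbb P(D_v)\le\epsilon^4/2$. By the Cauchy–Schwarz inequality, $\mathbb E\,\xi_v^2\mathbf 1_{D_v}\le\sqrt{3/2}\,\epsilon^2<1/2$.

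Outside $D_v$, the squared error at $v\in I_\lambda$ is at most $\theta_v^2\mathbf 1\{\mu_v\le3\lambda/2\}+\epsilon^2\xi_v^2\mathbf 1\{\mu_v>\lambda/2\}$. Since $|I_\lambda|\le2\epsilon^{-2}$, this gives (a).

Outside $D_v$, an index of $K^+(\theta)$ is kept. Similarly, at parameter $5m$, an index outside $K^-(\theta)$ is killed with probability at least $1/2$. This gives (b).

For (c), put $g=\mu_v(5m,t,\cdot)$ and $A=\{y:|g(y)-g(\theta)|>m_4t\}$, and define $A'$ likewise with $\theta'$. The Cauchy–Schwarz inequality applied to the likelihood ratio yields
$$\mathbb P_{\theta'}(A)\le\big(\mathbb P_\theta(A)\,e^{\|\theta-\theta'\|^2/\epsilon^2}\big)^{1/2}\le2^{-1/2}.$$
Since $\mathbb P_{\theta'}(A')\le\epsilon^4/2<1-2^{-1/2}$, some $y$ lies in neither set. Hence $|g(\theta)-g(\theta')|\le2m_4t\le\lambda$. If $v\in K^-(\theta')$, monotonicity in $m$ gives $\mu_v\ge g(\theta)>3\lambda/2$. ∎

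**Lemma A.2.** *Let $\mu$ be an LD-rule, $m\ge2m_4$ and $\theta\in\ell_2$. Let $\pi$ permute uniformly and independently the elements of each set $Q$ in a family of disjoint finite subsets of $I$. For every event $A$ of probability at least $3/4$,*
$$\mathbb E\,\mathbf 1_A\big[R_\mu(m,\epsilon,\pi\theta)+R_\mu(5m,\epsilon,\pi\theta)\big]\ge\frac14\sum_{Q:\,\|\theta_Q\|\le t}\min(\|\theta_Q\|^2,\epsilon^2|Q|).$$

*Proof.* By Lemma A.1(b), the bracket is at least $\frac12\sum_QX_Q$, where
$$X_Q=\|(\pi\theta)_{Q\setminus K^-(\pi\theta)}\|^2+\epsilon^2|Q\cap K^+(\pi\theta)|.$$
Fix $Q$ with $0<\|\theta_Q\|\le t$ and condition on $\pi$ outside $Q$. The possible values of $\pi\theta$ are then within $2t$ of one another. Let $U$ be the union of the sets $Q\cap K^-(\pi\theta)$ over these values. By Lemma A.1(c), $U\subset K^+(\pi\theta)$ for each of them. Therefore
$$X_Q\ge\min(\|\theta_Q\|^2,\epsilon^2|Q|)\,Y,\qquad Y=\frac{\|(\pi\theta)_{Q\setminus U}\|^2}{\|\theta_Q\|^2}+\frac{|U|}{|Q|}.$$
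The set $U$ does not depend on the permutation of $Q$, so $\mathbb EY=1$. As $Y\le2$, we get $\mathbb E\,\mathbf 1_AY\ge1/2$. ∎

The next lemma is the basic estimate of randomised smoothing (Cohen, Rosenfeld, and Kolter 2019). Here $\Phi$ is the standard normal distribution function.

**Lemma A.3.** *Let $\varphi:\mathbb R^I\to[0,1]$ be measurable, $\tau>0$, $0<\eta<1/2$ and $b=-\Phi^{-1}(\eta)$. There is a measurable $(\tau b)^{-1}$-Lipschitz function $g:\mathbb R^I\to[0,1]$ with*
$$g\le\eta^{-1}H_{\tau^2}\varphi,\qquad\mathbf 1\{g<1\}\le2(1-H_{\tau^2}\varphi).$$

*Proof.* Put $\bar\varphi=H_{\tau^2}\varphi$. The Neyman–Pearson lemma gives $\Phi^{-1}(\bar\varphi(x+h))\le\Phi^{-1}(\bar\varphi(x))+\|h\|/\tau$. Take $g=\min\{1,(1+\Phi^{-1}(\bar\varphi)/b)_+\}$. It vanishes when $\bar\varphi\le\eta$ and equals one when $\bar\varphi\ge1/2$. ∎

We shall use that $b^2\sim2\ln(1/\eta)$ as $\eta\to0$.

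**Lemma A.4.** *Let $\mathcal F$ be regular, $\delta,\eta>0$, and let $\varphi:\mathbb R^I\to[0,1]$ be measurable. There is a measurable $\tilde\varphi:\mathbb R^I\to[0,1]$ such that $|H_u\tilde\varphi(\theta)-H_{\delta^2}\varphi(\theta)|\le\eta$ for all $\theta\in\mathcal F$ and $0\le u\le\delta^2$.*

*Proof.* We estimate the noise variance and add what is missing. Choose a finite set $J$ with $\|\theta_{I\setminus J}\|\le\eta\delta$ on $\mathcal F$. The laws of $\theta+\delta\xi$ and $\theta_J+\delta\xi$ are then within $\eta/2$ in total variation. Let $V(x)$ be the mean of $x_v^2$ over $n$ indices outside $J$, and put
$$\tilde\varphi(x)=\mathbb E\,\varphi\big(x_J+(\delta^2-V(x))_+^{1/2}\xi_J+\delta\xi_{I\setminus J}\big).$$
Suppose that $x$ is $\theta$ plus independent Gaussian noise of variance $u$. Then $V(x)$ is independent of $x_J$, and it tends to $u$ in probability as $n\to\infty$, uniformly in $\theta$ and $u$. Given $V(x)$, the $J$-part of the argument of $\varphi$ is Gaussian with mean $\theta_J$ and variance $u+(\delta^2-V(x))_+$, which tends to $\delta^2$. Since $J$ is finite, for large $n$ the law of the argument is within $\eta/2$ of that of $\theta_J+\delta\xi$. ∎

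### A.2. Proof of Theorem 4.2

The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a) are trivial.

**(a)$\Rightarrow$(b).** Fix $m\ge\max(m_0,2m_4)$, and let $\hat K_\epsilon$ be the set kept by the rule at parameter $m'=2m+m_\gamma$. The first term of (1) is at most $R_\mu(m',\epsilon,\theta)\le Ct^\beta$. If $v\in I_{m't}\setminus K^+(\theta)$, then $\mu_v(m',t,\theta)\le3mt/2$, so $v$ is kept with probability at most $\epsilon^\gamma/2$. By Lemma A.1(b), the second term is at most $\epsilon^2|K^+(\theta)|\le Ct^\beta$.

**(c)$\Rightarrow$(d).** Let $\delta$ range over $\Delta=\{2^{-n}:n\ge n_0\}$, with $n_0$ large. Consecutive values of $t_\delta$ have ratio in $[\sqrt2,2]$. Let $p_v^\delta(\theta)$ be the probability that $v\in\hat K_\delta$ at noise level $\delta$.

*Step 1: the scores.* Fix $v$ and $\delta$. Apply Lemma A.4 to $\varphi=\mathbf 1\{v\in\hat K_\delta\}$ with $\eta=\delta^\gamma$. Then apply Lemma A.3 to $\tilde\varphi$, with $\tau^2=\delta^2/2$ and $\eta=8\delta^\gamma$, to obtain $g$. For $n_0$ large, $8\delta^\gamma<1/2$ and $b^2\ge\gamma L_\delta$.

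A Lipschitz function of the data concentrates around its mean, but the LD-property requires concentration around its noise-free value. To bring these two together, we average over the noise variance:
$$h=\frac2{\delta^2}\int_0^{\delta^2/2}H_ug\,du.$$
Applying $H_{\epsilon^2}$ shifts the interval of integration by $\epsilon^2$, so
$$|H_{\epsilon^2}h-h|\le2\epsilon^2/\delta^2\quad\text{on }\mathbb R^I.\tag{A1}$$
The function $4t_\delta h$ is $\Lambda$-Lipschitz, with $\Lambda=\max(1,\sqrt{32/\gamma})$. For $\theta\in\mathcal F$, the two lemmas give
$$1-2\big(1-p_v^\delta(\theta)+\delta^\gamma\big)\le h(\theta)\le\frac{p_v^\delta(\theta)+\delta^\gamma}{8\delta^\gamma}.$$
Put $\mu_v^\delta=t_\delta(4h-1)_+$, which takes values in $[0,3t_\delta]$. For $\theta\in\mathcal F$ we obtain
$$p_v^\delta(\theta)\le\delta^\gamma\ \Rightarrow\ \mu_v^\delta(\theta)=0,\qquad p_v^\delta(\theta)\ge7/8\ \Rightarrow\ \mu_v^\delta(\theta)\ge t_\delta.\tag{A2}$$
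Finally set $\mu_v^*=\sup_{\delta\in\Delta}\mu_v^\delta$ and $\mu_v(x)=\max(|x_v|,\mu_v^*(x))$. This rule is cautious, and its scores are $\Lambda$-Lipschitz.

*Step 2: the LD-property.* Let $\theta\in\mathbb R^I$ and $m_\nu=8+\Lambda\sqrt{2\nu+6}$. A component $\mu_v^\delta$ with $\delta\le\epsilon$ varies by at most $3t$. There are at most $2L$ components with $\delta>\epsilon$. For each of them, (A1) gives
$$4t_\delta\,|\mathbb Eh(\hat\theta)-h(\theta)|\le8\epsilon^2\sqrt{L_\delta}/\delta\le8t.$$
By (G), $|\mu_v^\delta(\hat\theta)-\mu_v^\delta(\theta)|>m_\nu t$ with probability at most $2\epsilon^{\nu+3}$. The same holds for the component $|x_v|$. Since $(4L+2)\epsilon^3\le1/2$, a union bound proves the LD-property.

*Step 3: the risk.* Let $\theta\in\mathcal F$, $m\ge2m_4$ and $\lambda=mt$. We first claim that
$$\sum_v\theta_v^2\mathbf 1\{\mu_v^*(\theta)\le3\lambda/2\}\le C\lambda^\beta.\tag{A3}$$
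If $2\lambda>\max_\Delta t_\delta$, this holds because $\mathcal F$ is bounded. Otherwise choose $\delta\in\Delta$ with $2\lambda\le t_\delta\le4\lambda$. By (A2) and (1), the sum is at most $8\sum_v\theta_v^2(1-p_v^\delta(\theta))\le Ct_\delta^\beta$, which proves the claim.

Next, if $\mu_v^*(\theta)>\lambda/2$, then $p_v^\delta(\theta)>\delta^\gamma$ for some $\delta$ with $t_\delta>\lambda/6$. Such a $\delta$ exceeds $\epsilon$, because $m\ge6$. By (1),
$$\epsilon^2\,\#\{v:\mu_v^*(\theta)>\lambda/2\}\le C\epsilon^2\sum_{t_\delta>\lambda/6}L_\delta\,t_\delta^{\beta-2}\le Ct^2\lambda^{\beta-2}\le C\lambda^\beta.$$
The remaining indices with $\mu_v(\theta)>\lambda/2$ satisfy $|\theta_v|>\lambda/2\ge\mu_v^*(\theta)$. By (A3), there are at most $C\lambda^{\beta-2}$ of them. Since $\epsilon\le\min(1,\lambda)$, Lemma A.1(a) gives $R_\mu(m,\epsilon,\theta)\le C\lambda^\beta$, with $C$ independent of $m$. ∎

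### A.3. Proof of Theorem 4.4

$(\Longrightarrow)$ By Lemma A.1(b) and (c), the sets $K(\theta)=K^-(\theta)$ satisfy (2).

The entropy bound follows by a standard argument (see Yang and Barron 1999). Some estimator has risk at most $C_0t_\epsilon^\beta$ on $\mathcal F$. For small $\rho$, choose $\epsilon$ with $C_0t_\epsilon^\beta=\rho^2/8$. Consider $n$ points of $\mathcal F$ that lie in a ball of radius $2\rho$ and are more than $\rho$ apart. By Markov's inequality, the estimator identifies the true point with probability at least $1/2$. The Kullback–Leibler divergences are at most $8\rho^2/\epsilon^2$, so Fano's inequality gives $\ln n\le16\rho^2/\epsilon^2+2\ln2$. Hence
$$\ln N(\rho)\le\ln N(2\rho)+C\rho^{-1/s}\ln(1/\rho).$$
A regular class is totally bounded, so summing over dyadic multiples of $\rho$ gives the bound.

$(\Longleftarrow)$ We first build a Lipschitz estimator with values in $\mathcal F$. The use of Lipschitz extension from a net is borrowed from Cohen, DeVore, Petrova, and Wojtaszczyk (2020).

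Put $\rho=t^{\beta/2}$, and take a $\rho$-net $\mathcal A\subset\mathcal F$ with $\ln|\mathcal A|\le C\rho^2/\epsilon^2$. Let $E$ be its linear span and $\hat y$ the orthogonal projection of the data on $E$. For $a\in\mathcal A$ and a large constant $\kappa$, let
$$D_a=\{y\in E:\langle y-a,a'-a\rangle\le\kappa\rho\|a'-a\|\ \text{for all }a'\in\mathcal A\}.$$
If $\|\theta-a\|\le\rho$, then
$$\mathbb P(\hat y\notin D_a)\le|\mathcal A|\,e^{-(\kappa-1)^2\rho^2/(2\epsilon^2)}\le e^{-\rho^2/\epsilon^2}\le C\rho^2.$$
For $y\in D_a$ and $y'\in D_{a'}$, adding the two defining inequalities gives
$$\|a-a'\|\le\|y-y'\|+2\kappa\rho.\tag{A4}$$

Let $X$ be a maximal $\rho$-separated subset of $\bigcup_aD_a$, and send each $x\in X$ to some $a$ with $x\in D_a$. By (A4), this map is $\Lambda$-Lipschitz with $\Lambda=1+2\kappa$. Kirszbraun's theorem extends it to $E$ with the same constant. Composing with the metric projection on the closed convex set $\mathcal F$ gives a $\Lambda$-Lipschitz map $T:E\to\mathcal F$.

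Each $y\in D_a$ is within $\rho$ of a point of $X$, so (A4) gives $\|T(y)-a\|\le2\Lambda\rho$. Since $\mathcal F$ is bounded, $\mathbb E\|T(\hat y)-\theta\|^2\le Ct^\beta$ on $\mathcal F$.

Now take the sets $K(\cdot)$ of (2), and define
$$F_v=\{\theta'\in\mathcal F:v\in K(\theta')\},\qquad g_v(y)=\big(1-\mathrm{dist}(T(y),F_v)/t\big)_+,\qquad\hat K_\epsilon=\{v:g_v(\hat y)=1\},$$
with $g_v=0$ if $F_v$ is empty. Since $\hat K_\epsilon\supset K(T(\hat y))$, the triangle inequality and (2) give $\mathbb E\|\theta_{I\setminus\hat K_\epsilon}\|^2\le Ct^\beta$.

If $g_v(y)>0$, then $v$ belongs to the union in (2) taken at $T(y)$. Hence $\epsilon^2\sum_v\mathbb Eg_v(\hat y)\le Ct^\beta$, and at most $Ct^\beta/\epsilon^2$ indices have $\mathbb Eg_v(\hat y)>1/2$. As $g_v$ is $(\Lambda/t)$-Lipschitz, (G) shows that any other index is selected with probability at most $\epsilon^{1/(8\Lambda^2)}$. The selector is therefore confined, and Theorem 4.2 applies. ∎

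### A.4. Proof of Theorem 5.2

**Sufficiency in (a).** For small $\epsilon$, put $\kappa=L/\ln L$ and $\sigma^2=(1+\kappa)\epsilon^2$. Then $\sigma^2w(\sigma)\le Ct^2$. So at noise level $\sigma$ there is an estimator $\tilde\theta$ with risk at most $Ct^\beta$ on $\mathcal F$. Let $\varphi_v=\mathbf 1\{|\tilde\theta_v|>2\sigma\}$. Comparing $|\theta_v|$ with $\sigma$ when $\varphi_v=1$, and with $4\sigma$ when $\varphi_v=0$, we find
$$\sigma^2\varphi_v+\theta_v^2(1-\varphi_v)\le4(\tilde\theta_v-\theta_v)^2+16\min(\theta_v^2,\sigma^2).$$
With $p_v=H_{\sigma^2}\varphi_v(\theta)$, (H) then gives
$$\sum_v\big[\sigma^2p_v+\theta_v^2(1-p_v)\big]\le Ct^\beta.$$

Let $g_v$ be given by Lemma A.3 for $\varphi_v$, with $\tau^2=\kappa\epsilon^2$ and $\eta=2/\kappa$. Then $b^2\ge\ln L$ for small $\epsilon$. At noise level $\epsilon$, select $\hat K_\epsilon=\{v:g_v(\hat\theta)=1\}$. We have $\mathbb P(v\notin\hat K_\epsilon)\le2(1-p_v)$, which bounds the first term of (1).

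If $p_v\le1/\kappa$, then $\mathbb Eg_v(\hat\theta)\le1/2$, and (G) gives
$$\mathbb P(v\in\hat K_\epsilon)\le\exp(-\kappa b^2/8)\le\epsilon^{1/8}.$$
The other indices number at most $\kappa\sum_vp_v\le Ct^\beta/\epsilon^2$. The selector is $1/8$-confined, and Theorem 4.2 applies.

**Sufficiency in (b).** By (H) and the boundedness of $\mathcal F$, we have $\sum_v\min(\theta_v^2,\lambda^2)\le C\lambda^\beta$ for all $\lambda>0$. Lemma A.1(a) then gives the classical conclusion that the Hard rule reaches $\mathcal F$.

**Necessity: a common construction.** Let $\ell(\sigma)=\ln L_\sigma$ in case (a) and $\ell=1$ in case (b). Suppose that $w/\ell$ is unbounded near zero. Choose $\sigma_i\to0$ and $W_i\to\infty$ such that
$$W_i\le L_{\sigma_i},\qquad W_i^{2/\beta}\ell(\sigma_i)\le w(\sigma_i).$$
Define $\epsilon_i$ by $W_it_{\epsilon_i}^\beta=\sigma_i^\beta$, so that $L_{\epsilon_i}\sim L_{\sigma_i}$. We take $i$ large, drop it from $W$, $\epsilon$, $t$ and $L$, and put $N=t^{\beta-2}$. In each case we shall define a solid set $\Theta_i$ with two properties.

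1. Its members are supported on the first $NL^5$ indices, ordered by level, and satisfy $\|\theta\|^2\le4Wt^\beta=4\sigma_i^\beta$.
2. It is covered by at most $e^{D_i}$ subspaces of dimension at most $D_i=CWN\ell(\sigma_i)$.

Passing to a subsequence, we may assume $D_i\ge i$. We check that $\mathcal F=\bigcup_{i\ge1}\Theta_i$ belongs to $\mathfrak C(w)$.

Let $\theta\in\Theta_i$. If $\lambda\ge\sigma_i$, then $\|\theta\|^2\le4\lambda^\beta$. If $\lambda<\sigma_i$, then $|I_\lambda|\ge t^{-2}W^{-2/\beta}-1\ge NL^5$, so $\theta_{I\setminus I_\lambda}=0$. Thus $\mathcal F$ is regular.

Apply (M) with weight $D_i+i$ for the subspaces covering $\Theta_i$, and weight one for $\{0\}$. The risk at $\theta$ is at most $C\min(\sigma_i^\beta,\sigma^2D_i)+C\sigma^2$. For $\sigma\ge\sigma_i$, this is at most $C\sigma^\beta$. For $\sigma<\sigma_i$,
$$\min(\sigma_i^\beta,\sigma^2D_i)\le(Wt^\beta)^{1-\beta/2}(\sigma^2D_i)^{\beta/2}\le CW(\sigma^2\ell(\sigma_i))^{\beta/2}\le C(\sigma^2w(\sigma))^{\beta/2}.$$
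Hence $\mathcal F\in\mathfrak C(w)$.

**Necessity in (a).** Take $n=\lfloor WN\rfloor$ disjoint sets of $\lceil L\rceil$ indices at the start of $I$. Let $\Theta_i$ consist of the sequences that vanish outside these sets and have at most one nonzero entry in each, of size at most $t$. It is covered by $\lceil L\rceil^n$ subspaces of dimension $n$, so properties 1 and 2 hold.

Apply Lemma A.2 to a sequence with one entry equal to $t$ in each set. For every LD-rule and every $m\ge2m_4$,
$$\sup_{\theta\in\Theta_i}\big[R_\mu(m,\epsilon,\theta)+R_\mu(5m,\epsilon,\theta)\big]\ge nt^2/4\ge Wt^\beta/8.$$
Since $W\to\infty$, the rule does not reach $\mathcal F$.

**Necessity in (b).** Let $d=\lceil\ln L\rceil$, let $q$ be a prime in $[L^2,2L^2]$, and put $n=\lfloor WN/d\rfloor$ and $n'=\lfloor N/d^2\rfloor$. Take disjoint sets $G_1,\dots,G_n$ at the start of $I$, each identified with the grid $\{1,\dots,d\}\times\mathbb Z_q$. A *line* is a set $\{(x,y_0+y_1x):1\le x\le d\}$ with $y_0,y_1\in\mathbb Z_q$. Two points with different first coordinates lie on exactly one line.

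Let $\Theta_i$ consist of two types of sequences supported on the grids:

- those supported on one line per grid, with entries of size at most $2t$;
- those with at most $n'$ nonzero entries, of size at most $2dt$.

The logarithms of the numbers of maximal supports are $2n\ln q\le CWN$ and $\ln\binom{ndq}{n'}\le Cn'\ln L\le CN$. So properties 1 and 2 hold.

Suppose that a convex LD-rule reaches $\mathcal F$, and fix a large $m$. By Lemma A.1, for all $\theta\in\Theta_i$,
$$\|\theta_{I\setminus K^-(\theta)}\|^2\le CNt^2,\qquad|K^-(\theta)|\le|K^+(\theta)|\le CLN.\tag{A5}$$
By convexity, an index in $K^\pm$ of a convex combination lies in $K^\pm$ of one of its terms.

Draw independent uniform lines $\Gamma_a\subset G_a$ and signs $\zeta_a$, and put $\theta=t\sum_a\zeta_a\mathbf 1_{\Gamma_a}$. Let $\theta^{(a)}$ be $\theta$ with its entries in $G_a$ erased. Then draw $a$ uniformly, and draw two distinct points $v,u$ uniformly on $\Gamma_a$. Given $a$, the pair $(v,u)$ is uniform over the pairs in $G_a$ with different first coordinates, and is independent of $\theta^{(a)}$ and $\zeta_a$. By (A5),
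$$\mathbb P(v\notin K^-(\theta))\le CN/(nd)\to0.\tag{A6}$$

Let $z=2(d-1)t$, and let $e_v$ denote the unit sequence at $v$. Then $\theta$ is the convex combination
$$\theta=\frac12\big(2\theta^{(a)}+2t\zeta_ae_v\big)+\frac1{2(d-1)}\sum_{u'\in\Gamma_a\setminus\{v\}}z\zeta_ae_{u'}.$$
Lemma A.1(c) lets us remove $2t\zeta_ae_v$ from the first term, so
$$\mathbb P(v\in K^-(\theta))\le\mathbb P\big(v\in K^+(2\theta^{(a)})\big)+(d-1)\,\mathbb P\big(v\in K^-(z\zeta_ae_u)\big)=:A_1+A_2.$$

For each fixed $a$, the sequence $2\theta^{(a)}$ is the midpoint of $2\theta$ and of its copy with $\zeta_a$ reversed. These two have the same law and lie in $\Theta_i$. Hence
$$A_1=\frac1{ndq}\sum_{a=1}^n\mathbb E|G_a\cap K^+(2\theta^{(a)})|\le\frac{2\,\mathbb E|K^+(2\theta)|}{ndq}\le\frac C{WL}.$$

For $A_2$, let $\theta'=z\sum_{a\in S}\zeta_ae_{u_a}\in\Theta_i$, where $S$ is a uniform set of $n'$ grids and the $u_a\in G_a$ are independent and uniform. Each term $z\zeta_ae_{u_a}$ is the midpoint of $\theta'$ and of its copy with all the other signs reversed. Hence
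$$A_2\le\frac1q\,\mathbb E|G_a\cap K^-(z\zeta_ae_u)|\le\frac{2\,\mathbb E|K^-(\theta')|}{qn'}\le\frac{Cd^2}L.$$
Both $A_1$ and $A_2$ tend to zero, which contradicts (A6). ∎

### A.5. Proof of Theorem 6.2

We use three elementary facts. First, for $x\ge0$,
$$\min(x^2,\lambda^2)\le4\sum_{n\ge0}4^{-n}x^2\mathbf 1\{x\le2^n\lambda\}.\tag{A7}$$
Second, consider two partitions of the same set of indices. If each part of the second meets at most $k$ parts of the first, subadditivity gives
$$\sum_{P\text{ in the first}}\min(\|\theta_P\|^2,\lambda^2)\le k\sum_{P\text{ in the second}}\min(\|\theta_P\|^2,\lambda^2).\tag{A8}$$
Third, call level $j$ *fine* if $2^j>t^{\beta-2}$. Cells on fine levels have length at least $cL$, and the other levels contain at most $2t^{\beta-2}$ cells in all.

**(a)** Let $\theta\in\mathcal W_s$, $m\ge2m_4$ and $\lambda=mt$. Since $\epsilon^2|B|\le\lambda^2$, the sum in Lemma A.1(a) is at most $C\sum_{B\subset I_\lambda}\min(\|\theta_B\|^2,\lambda^2)$. A cell in $I_\lambda$ has length at most $4L$, so it meets at most six blocks. By (A8), the risk is at most $C\lambda^\beta$, uniformly in $m$.

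Conversely, let $\theta$ be in the maxiset of BlockShrink. Then $\theta$ is regular. By Lemma A.1(b), for all large $m$,
$$\sum_B\|\theta_B\|^2\mathbf 1\{\|\theta_B\|\le mt\}\le C(mt)^\beta,$$
where neither $C$ nor the blocks depend on $m$. Since $\beta<2$, (A7) gives $\sum_B\min(\|\theta_B\|^2,t^2)\le Ct^\beta$. On fine levels each block meets a bounded number of cells, so (A8) applies there. The cells of the other levels contribute at most $2t^\beta$. Hence $\sum_Q\min(\|\theta_Q\|^2,t^2)\le Ct^\beta$ for all $t\in(0,1/e)$, and $\theta\in\mathcal W_s$.

**(b)** If $\theta$ is not regular, then neither is any $\pi\theta$, and there is nothing to prove. Assume that it is regular. Define $\epsilon_n$ by $t_{\epsilon_n}=2^{-n}$ for $n\ge2$. The shuffles with $\pi\theta\in\mathrm{MS}(\mu)$ are contained in the union, over integers $m\ge2m_4$ and $k\ge1$, of the measurable sets
$$A_{m,k}=\big\{\pi:R_\mu(m,\epsilon_n,\pi\theta)+R_\mu(5m,\epsilon_n,\pi\theta)\le k2^{-n\beta}\ \text{for all }n\ge2\big\}.$$

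Suppose that one of them has positive probability. By Lévy's zero–one law, there are a level $j_0$ and a value of $\pi$ on the levels $j<j_0$, given which $A_{m,k}$ has probability at least $3/4$. Apply Lemma A.2 under this conditional law, with $\epsilon=\epsilon_n$. For large $n$ all fine levels are above $j_0$, and their cells satisfy $\epsilon^2|Q|\ge ct^2$. The other levels again contribute at most $2t^\beta$, so
$$\sum_Q\|\theta_Q\|^2\mathbf 1\{\|\theta_Q\|\le2^{-n}\}\le C2^{-n\beta}.$$
Since $\theta\in\ell_2$, this extends to all $n\in\mathbb Z$ after enlarging $C$. By (A7), $\theta\in\mathcal W_s$, a contradiction. ∎

### A.6. Proof of Proposition 6.3

Put $N=r_\epsilon/\epsilon^2$, so that $N^{s+1/2}=L^{1/p}/t$.

For the lower bound, choose $j$ with $c_1N\le2^j<2c_1N$. The cells of level $j$ have length $|Q|$ of order $L$. Place one coefficient equal to $t$ in each of them, and zero everywhere else. Every shuffle of this sequence has Besov norm $2^{j(s+1/2)}|Q|^{-1/p}t$, which is at most one if $c_1$ is small and $\epsilon<\epsilon_0$. Lemma A.2 bounds the supremum from below by
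$$\frac14\,\frac{2^j}{|Q|}\min(t^2,\epsilon^2|Q|)\ge cN\epsilon^2=c\,r_\epsilon.$$

For the upper bound, fix $m$ and use Lemma A.1(a). The truncation term is $O(t^{4s'})=o(\epsilon^\beta)$, and the sum is at most $C\sum_B\min(\|\theta_B\|^2,t^2)$. The levels with $2^j\le N$ contain at most $CN/L$ blocks, which contribute at most $CN\epsilon^2$. On the other levels we use $\min(\|\theta_B\|^2,t^2)\le t^{2-p}\|\theta_B\|_p^p$. Their contribution is at most
$$t^{2-p}\sum_{2^j>N}2^{-js'p}\le Ct^{2-p}N^{-s'p}=CN\epsilon^2=C\,r_\epsilon.\qquad∎$$
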